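# Exact learning rates for coefficient-based regularized regression

Claude

*Autonomous unpublished manuscript*

**Keywords:** data dependent hypothesis spaces; $l^q$-regularizer; $l^2$-empirical covering number; learning rates; lower bounds

**Abstract.** We determine how the learning rate of least-squares regression with an $l^q$ coefficient regularizer depends on $q$, for general Mercer kernels and every $0<q<\infty$. Under the usual approximation and $l^2$-empirical covering number conditions, we prove worst-case upper and lower bounds that agree up to a constant. The algorithm is minimax optimal if and only if $1<q\le2$. With $m$ samples it loses an explicit power of $\log m$ for $q\le1$, and an explicit power of $m$ for $q>2$, however the regularization parameter is chosen. If capacity is measured only by the eigenvalues of the integral operator, every $q\ne2$ loses a power of $m$, which we also find. For $q<1$, under the covering condition, the number of nonzero coefficients has the smallest order compatible with the accuracy attained.

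## 1. Introduction

This paper concerns the role of the exponent in coefficient-based regularization. Let $X$ be a compact metric space and $\rho$ a distribution on $X\times[-M,M]$. Its marginal on $X$ is $\rho_X$, its regression function is $f_\rho(x)=\int y\,d\rho(y|x)$, and $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$ and unit ball $B_1$. Put $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$.

For an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, write $\mathcal E_{\mathbf z}(f)=\frac1m\sum_i(f(x_i)-y_i)^2$. Given $q>0$ and $\eta>0$, the algorithm returns $f_{\mathbf z}=f_{\alpha_{\mathbf z}}$, where

$$\alpha_{\mathbf z}\in\arg\min_{\alpha\in\mathbb R^m}\{\mathcal E_{\mathbf z}(f_\alpha)+\eta\Omega(\alpha)\},\qquad f_\alpha=\sum_i\alpha_iK_{x_i},\quad \Omega(\alpha)=\sum_i|\alpha_i|^q. \tag{1.1}$$

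Any measurably chosen global minimizer is allowed.

**Definition 1.** The projection of a function $f$ is $\pi_M(f)=\max\{-M,\min\{f,M\}\}$.

Building on [2,3], Feng and Lv [1] bounded the error of $\pi_M(f_{\mathbf z})$ for all $1\le q\le2$ by one argument. They used the following capacity condition. For $\mathbf u\in X^N$ let $\|f\|_{\mathbf u}^2=\frac1N\sum_if(u_i)^2$, and let $\mathcal N_{\mathbf u}(F,t)$ be the covering number of $F$ at radius $t$ in this seminorm. The condition is that, for some $0<p<2$,

$$\sup_N\sup_{\mathbf u\in X^N}\log\mathcal N_{\mathbf u}(B_1,t)\le c_pt^{-p}\qquad\text{for all }t>0. \tag{1.2}$$

Their rate varies with $q$ and is slower than the minimax rate. This leaves open whether the algorithm itself depends on $q$. Lin, Zeng, Fang and Xu [4] posed that question for $0<q<\infty$. They found almost optimal rates for every $q$ with Gaussian kernels of tuned width, and regarded an answer for general kernels as almost impossible. We answer it in the following sense.

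**Definition 2.** A sequence $r_m$ is the *exact rate* of (1.1) under a set of assumptions if two statements hold for all large $m$.

- **(U)** There is a deterministic $\eta=\eta_m$ such that, whenever the assumptions hold, $\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2\le C_\delta r_m$ with confidence $1-\delta$. Here $C_\delta$ depends only on $\delta,q,M,\kappa$ and the constants in the assumptions.
- **(L)** There is a pair $(K,\rho)$, possibly depending on $m$, which satisfies the assumptions with constants (including $M,\kappa$) independent of $m$ and has the following property. With probability at least $1/2$, $\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2\ge cr_m$ simultaneously for all $\eta>0$ and all minimizers, where $c>0$ is independent of $m$.

Thus (L) also applies to data-driven and oracle choices of $\eta$. Here is a special case of our main result, Theorem 2.

**Theorem 1.** *Assume (1.2) and $\|f_\rho\|_K\le R$. The exact rate of (1.1) is*

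$$r_m=\begin{cases}\big((\log m)^{\zeta}/m\big)^{\frac2{2+p}},&0<q\le1,\\[2pt] m^{-\frac2{2+p}},&1<q\le2,\\[2pt] m^{-\frac2{2+p(3/2-1/q)}},&2<q<\infty,\end{cases}\qquad\text{where }\ \zeta=\frac{p(2-q)}{4q+2p(1-q)}. \tag{1.3}$$

The middle line is the minimax rate. Theorem 2 covers rougher and smoother regression functions too. It also treats the weaker eigenvalue condition of [11], under which only $q=2$ is optimal and $q=1$ is the worst choice in $(0,2]$.

Section 2 contains the error analysis. Section 3 proves the lower bounds and derives the rates. Section 4 compares them with earlier work.

## 2. Error analysis

Let $L_Kf=\int f(x)K_x\,d\rho_X(x)$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Let $f_\lambda$ be the minimizer and $\mathcal D(\lambda)$ the minimum of $\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2$ over $\mathcal H_K$.

**Assumption 1.** Either $0<\beta\le1$ and $\mathcal D(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$, or $1<\beta\le2$ and $f_\rho=L_K^{\beta/2}g$ with $\|g\|_\rho^2\le c_\beta$.

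For $\beta\le1$ the second form implies the first, by the spectral theorem. We always impose Assumption 1 and one of the next two.

**Assumption 2.** Condition (1.2) holds with $0<p<2$.

**Assumption 3.** $\mu_j\le c_pj^{-2/p}$ for all $j$, with $0<p<2$.

Positive constants $C,c$ depend only on $q,\beta,p,M,\kappa,c_\beta,c_p$ and may change from line to line. We write $t_+=\max\{t,0\}$ and $\mathbf x=(x_i)_{i=1}^m$, and take $m$ large throughout.

### 2.1. Error decomposition

We first fix the parameters. Put

$$b=\frac2p>1,\qquad a=b+\Big(\frac1q-1\Big)_+,\qquad \nu=\min\Big\{\frac12,\Big(\frac1q-\frac12\Big)_+\Big\}.$$

Let $\tau=\log m$ if $q\le1$, and $\tau=1$ if $q>1$. Let $\Lambda(t)=1$ when working under Assumption 2, and $\Lambda(t)=\min\{t^{b-1},m/t\}$ under Assumption 3. For a real number $k>0$ set

$$\lambda=k^{-b},\qquad\varepsilon^2=\lambda^\beta,\qquad n=m\varepsilon^2,\qquad\Gamma=\min\{1/\lambda,m\}.$$

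We choose $k$ by the equation

$$(n/k)^a=\tau^{1/q-1/2}\,\Lambda(n)^\nu\,\Gamma^{(1/2-1/q)_+}. \tag{2.1}$$

It is solved in the proof of Theorem 2. The solution is unique and has $\varepsilon^2=m^{-\theta+o(1)}$ for some $0<\theta<1$. The right side of (2.1) is therefore at least 1. Since $m=nk^{\beta b}$, we get

$$m^c\le k\le n\le m^{1-c},\qquad\text{and}\qquad m\lambda\ge1\ \text{ if }2\beta+p\ge2. \tag{2.2}$$

In this section $\eta=\eta_m$, where

$$\eta_m=\varepsilon^{2-q}m^{(q-1)_+}k^{-qa}\,\Gamma^{-(q/2-1)_+}=\varepsilon^{2-q}m^{(q-1)_+}n^{-qa}\,\tau^{1-q/2}\Lambda(n)^{q\nu}. \tag{2.3}$$

The two expressions agree by (2.1). The first controls the hypothesis error and the second the sample error.

**Proposition 1.** *Let $g_{\mathbf z}=\pi_M(f_{\mathbf z})-f_\rho$. Then $\|g_{\mathbf z}\|_\rho^2+\eta\Omega(\alpha_{\mathbf z})\le\mathcal S+12\mathcal H$, where*

$$\begin{aligned}\mathcal S&=\|g_{\mathbf z}\|_\rho^2+\eta\Omega(\alpha_{\mathbf z})-12\mathcal H_0,\\ \mathcal H_0&=\mathcal E_{\mathbf z}(\pi_M(f_{\mathbf z}))-\mathcal E_{\mathbf z}(f_\rho)+\eta\Omega(\alpha_{\mathbf z}),\\ \mathcal H&=\min_\alpha\{\mathcal E_{\mathbf z}(f_\alpha)-\mathcal E_{\mathbf z}(f_\rho)+\eta\Omega(\alpha)\}.\end{aligned}$$

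**Proof.** Projection does not increase $\mathcal E_{\mathbf z}$, so $\mathcal H_0\le\mathcal H$. □

We call $\mathcal S$ the sample error and $\mathcal H$ the hypothesis error. Here $\mathcal H$ includes the approximation error.

### 2.2. Estimating sample error

In [1] the estimator is placed in a ball of $\mathcal H_K$. That step forgets that its centers are sample points. We keep this information by working on a double sample, a classical device for data dependent classes [13].

Let $\mathbf x'$ be an independent copy of $\mathbf x$ and $\mathbf u=(\mathbf x,\mathbf x')$. For $\alpha\in\mathbb R^{2m}$ write $f_\alpha=\sum_i\alpha_iK_{u_i}$, and pad $\alpha_{\mathbf z}$ with zeros. The next bound is proved in Section 2.3.

**Proposition 2.** *Let $T=\{f_\alpha:\alpha\in\mathbb R^{2m},\ \eta\Omega(\alpha)\le\varepsilon^2\}$ and $\gamma=\frac34+(\frac1q-1)_+$. Then*

$$\log\mathcal N_{\mathbf u}(T,t)\le Cn\big\{1+(\Theta\varepsilon/t)^{1/\gamma}\big\}\qquad\text{for all }t>0. \tag{2.4}$$

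*Under Assumption 2 this holds for every $\mathbf u$, with $\Theta=1$. Under Assumption 3 it holds with confidence $1-\delta$, with $\Theta=1/\delta$.*

We turn it into a bound for an offset process, in the terminology of [14]. For $h\in\mathbb R^m$ let $|h|_m^2=\frac1m\sum_ih_i^2$.

**Lemma 1.** *Fix $\mathbf u$ satisfying (2.4) and a constant $c_0>0$. Let $\Phi$ be a $C$-Lipschitz map from $(\mathbb R^{2m},\|\cdot\|_{\mathbf u})$ to $(\mathbb R^m,|\cdot|_m)$. Let $\xi_i$ be independent and centered, with $|\xi_i|\le C$. With confidence $1-\delta$, every $\alpha\in\mathbb R^{2m}$ satisfies*

$$\frac1m\sum_i\xi_i\Phi(f_\alpha)_i\le c_0J(\alpha)+\Delta,$$

*where $J(\alpha)=|\Phi(f_\alpha)|_m^2+\eta\Omega(\alpha)$ and $\Delta=C(\Theta^C+\log(2/\delta))\varepsilon^2$.*

**Proof.** For $r\ge1$ let $S_r=\{\Phi(f_\alpha):J(\alpha)\le r\varepsilon^2\}\cup\{0\}$. This set has diameter at most $2\sqrt r\,\varepsilon$ and lies in $\Phi(r^{1/q}T)\cup\{0\}$. By Dudley's tail bound [15, Theorem 8.1.6], with probability at least $1-2e^{-x}$,

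$$\sup_{h\in S_r}\frac1m\sum_i\xi_ih_i\le\frac C{\sqrt m}\Big(\int_0^{2\sqrt r\varepsilon}\sqrt{\log\mathcal N(S_r,t)}\,dt+\sqrt{rx}\,\varepsilon\Big).$$

Use (2.4), $\gamma>1/2$ and $1/m\le n/m=\varepsilon^2$. The right side is at most

$$C\varepsilon^2\big(\Theta r^\vartheta+\sqrt{rx}\big),\qquad\vartheta=\frac12+\frac{(1/q-1/2)_+}{2\gamma}<1.$$

Take $r=2^l$ and $x=l+\log(4/\delta)$ for $l=0,1,\dots$. The failure probabilities sum to less than $\delta$. By Young's inequality each bound is at most $(c_0r\varepsilon^2+\Delta)/2$. Given $\alpha$, use the least such $r$ with $J(\alpha)\le r\varepsilon^2$. It satisfies $r\varepsilon^2\le2J(\alpha)+\varepsilon^2$, and the claim follows. □

**Proposition 3.** *With confidence $1-6\delta$, $\ \mathcal S\le C(\Theta^C+\log(2/\delta))\varepsilon^2$.*

**Proof.** Put $g_\alpha=\pi_M(f_\alpha)-f_\rho$, so that $|g_\alpha|\le2M$. We work on the event (2.4).

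First condition on $\mathbf u$ and let $\xi_i=y_i-f_\rho(x_i)$. Then

$$\mathcal H_0=\|g_{\mathbf z}\|_{\mathbf x}^2+\eta\Omega(\alpha_{\mathbf z})-\frac2m\sum_i\xi_ig_{\mathbf z}(x_i).$$

Apply Lemma 1 with $\Phi(f_\alpha)_i=g_\alpha(x_i)$ and $c_0=1/4$. Outside an event of probability $\delta$,

$$\|g_{\mathbf z}\|_{\mathbf x}^2+\eta\Omega(\alpha_{\mathbf z})\le2\mathcal H_0+4\Delta. \tag{2.5}$$

Next let

$$Y=\sup_{\alpha\in\mathbb R^{2m}}\big\{2(\|g_\alpha\|_{\mathbf x'}^2-\|g_\alpha\|_{\mathbf x}^2)-(\|g_\alpha\|_{\mathbf x'}^2+\|g_\alpha\|_{\mathbf x}^2)-\eta\Omega(\alpha)\big\}.$$

Exchanging $x_i$ and $x_i'$ preserves the law of $\mathbf u$, the event (2.4), and the set of pairs $(f_\alpha,\Omega(\alpha))$. Make these exchanges according to independent random signs $\xi_i$, and put $h_i=g_\alpha(x_i')^2-g_\alpha(x_i)^2$. The first term in $Y$ becomes $\frac2m\sum_i\xi_ih_i$. The second bracket is unchanged and is at least $|h|_m^2/(4M^2)$.

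The map $f_\alpha\mapsto h$ is Lipschitz. So Lemma 1, with $c_0=\min\{\frac12,\frac1{8M^2}\}$, gives $Y\le2\Delta$ outside an event of probability $\delta$. Combining this with (2.5), with probability at least $1-3\delta$ we have

$$\|g_{\mathbf z}\|_{\mathbf x'}^2+\eta\Omega(\alpha_{\mathbf z})\le6\mathcal H_0+14\Delta. \tag{2.6}$$

For fixed $\mathbf z$, the variable $\|g_{\mathbf z}\|_{\mathbf x'}^2$ has mean $\|g_{\mathbf z}\|_\rho^2$ and variance at most $4M^2\|g_{\mathbf z}\|_\rho^2/m$. By Chebyshev's inequality, $\|g_{\mathbf z}\|_\rho^2\le2\|g_{\mathbf z}\|_{\mathbf x'}^2+8M^2/m$ with conditional probability at least $1/2$. Hence, if $\mathcal S>28\Delta+8M^2/m$, then (2.6) fails with conditional probability at least $1/2$. Such samples $\mathbf z$ have probability at most $6\delta$. □

### 2.3. On empirical covering numbers

The first lemma is a nonlinear form of the argument behind Carl's inequality [16].

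**Lemma 2.** *Let $F$ be a subset of a Euclidean space. Suppose that, for $j=1,2,4,\dots$, it lies within distance $t_j$ of a union of at most $e^{3j}$ affine subspaces of dimension at most $3(j-1)$. If $t_{j/2}\le Ct_j$ for $j\ge2$, then $\log\mathcal N(F,2t_j)\le C'j$, with $C'$ depending only on $C$.*

**Proof.** The case $j=1$ is the hypothesis. Take a cover at radius $2t_{j/2}$ and project each ball onto each subspace of level $j$. Each projection can be covered by $(1+4t_{j/2}/t_j)^{3j}$ balls of radius $t_j$. Their centers give a cover of $F$ at radius $2t_j$. The logarithm of its size has increased by $O(j)$, and we sum over dyadic $j$. □

For $\mathbf u\in X^N$, identify functions with their vectors of values on $\mathbf u$. Let $\hat\mu_1\ge\hat\mu_2\ge\cdots$ be the eigenvalues of $(K(u_i,u_l)/N)_{i,l}$, padded with zeros. In the norm $\|\cdot\|_{\mathbf u}$, the set $B_1$ is an ellipsoid with semi-axes $\hat\mu_j^{1/2}$. The comparison of greedy distances with volumes in the next proof follows an idea of Li and Siegel [17].

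**Lemma 3.** *For each $j\ge1$ there is a subspace $V_j\subset\mathbb R^N$ of dimension at most $2(j-1)$ such that the components $v_i$ of $K_{u_i}$ orthogonal to $V_j$ satisfy*

$$\frac1N\sum_i\|v_i\|_{\mathbf u}^2\le\sum_{l\ge j}\hat\mu_l^2,\qquad\max_i\|v_i\|_{\mathbf u}^2\le\min\{N\hat\mu_j^2,\ \kappa^2\hat\mu_j\}.$$

*Under Assumption 2 we have in addition $\hat\mu_j\le Cj^{-b}$ and $\max_i\|v_i\|_{\mathbf u}^2\le Cj^{1-2b}$.*

**Proof.** For $j>N$ take $V_j=\mathbb R^N$. Otherwise let $E_j$ be the span of the first $j-1$ eigenvectors. If $\phi_l$ are the eigenvectors of unit Euclidean length, then

$$\operatorname{dist}_{\mathbf u}(K_{u_i},E_j)^2=N\sum_{l\ge j}\hat\mu_l^2\phi_{l,i}^2,\qquad\operatorname{dist}_{\mathbf u}(f,E_j)^2\le\hat\mu_j\|f\|_K^2\quad(f\in\mathcal H_K). \tag{2.7}$$

This gives the first two bounds for any $V_j\supset E_j$.

Under Assumption 2, project the ellipsoid onto its first $j$ axes and compare volumes. This gives $\prod_{l\le j}\hat\mu_l^{1/2}\le t^j\exp(c_pt^{-p})$. With $t=j^{-1/p}$ we obtain

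$$\hat\mu_j\le\Big(\prod_{l\le j}\hat\mu_l\Big)^{1/j}\le e^{2c_p}j^{-b}. \tag{2.8}$$

Select $j$ of the functions $K_{u_i}$ successively, each at maximal $\mathcal H_K$-distance from the span of its predecessors. These distances satisfy $d_1\ge\dots\ge d_j$, and $\prod_ld_l^2$ is the Gram determinant of the selected functions. Applying (2.8) to the $j$ selected points gives $d_j^2\le e^{2c_p}j^{1-b}$.

Every $K_{u_i}$ is within $\mathcal H_K$-distance $d_j$ of the span $W_j$ of the first $j-1$ selected functions. By (2.7), the space $V_j=E_j+W_j$ satisfies $\|v_i\|_{\mathbf u}^2\le\hat\mu_jd_j^2\le Cj^{1-2b}$. □

Letting the empirical measure tend to $\rho_X$ in (2.8) shows that Assumption 2 implies Assumption 3.

Under Assumption 3, independent points $u_i\sim\rho_X$ satisfy

$$\mathbb E\sum_{l\ge j}\hat\mu_l\le\sum_{l\ge j}\mu_l\le Cj^{1-b},\qquad\text{hence}\qquad\mathbb E\hat\mu_j\le Cj^{-b}. \tag{2.9}$$

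Indeed, $\sum_{l\ge j}\hat\mu_l$ is at most the trace of $\frac1N\sum_iK_{u_i}\otimes K_{u_i}$ on the orthogonal complement in $\mathcal H_K$ of the first $j-1$ eigenfunctions of $L_K$.

**Proof of Proposition 2.** Let $N=2m$ and $w(j)=\max\{j/n,n/j\}^{1/4}$. We claim that

$$\hat\mu_j\le C\Theta\,w(j)j^{-b}\qquad\text{for all }j.$$

Under Assumption 2 this follows from Lemma 3. Under Assumption 3, the sum of $\hat\mu_jj^b/w(j)$ over dyadic $j$ has expectation at most $C$, by (2.9). Markov's inequality and monotonicity then give the claim with confidence $1-\delta$.

Put $\sigma_j=\Theta w(j)j^{1/2-b}$. In both cases Lemma 3 yields

$$\frac1N\sum_i\|v_i\|_{\mathbf u}^2\le C\sigma_j^2,\qquad\max_i\|v_i\|_{\mathbf u}^2\le C\sigma_j^2\Lambda(j). \tag{2.10}$$

By (2.3), $T$ consists of the functions $f_\alpha$ with

$$\|\alpha\|_q\le A:=\varepsilon\,m^{-(1-1/q)_+}\,n^a\,\tau^{1/2-1/q}\Lambda(n)^{-\nu}.$$

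Let $G$ be a standard Gaussian vector of $(\mathbb R^N,\|\cdot\|_{\mathbf u})$. The Gaussian width of a set $F$ is $\mathbb E\sup_{v\in F}\langle G,v\rangle_{\mathbf u}$.

*Case $q>1$.* Let $q'=q/(q-1)$. The set $\{\sum_i\alpha_iv_i:\|\alpha\|_q\le A\}$ has width

$$A\,\mathbb E\Big(\sum_i|\langle G,v_i\rangle_{\mathbf u}|^{q'}\Big)^{1/q'}\le CA\Big(\sum_i\|v_i\|_{\mathbf u}^{q'}\Big)^{1/q'}\le CAm^{1-1/q}\sigma_j\Lambda(j)^\nu.$$

The last step uses Jensen's inequality if $q'\le2$, and both parts of (2.10) if $q'>2$.

*Case $q\le1$.* As is usual for $l^q$-hulls (see [18]), remove the $s=\lfloor j/\tau\rfloor\le j-1$ largest coefficients. There are at most $N^s\le e^{2j}$ choices of their positions. The remaining vector has $l^1$ norm at most $A(s+1)^{1-1/q}\le A(j/\tau)^{1-1/q}$. By the bound for a maximum of $N$ Gaussians, the corresponding sums $\sum_i\alpha_iv_i$ form a set of width at most

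$$CA(j/\tau)^{1-1/q}\,\tau^{1/2}\sigma_j\Lambda(j)^{1/2}.$$

By Sudakov's inequality [15, Section 7.4], a set of width $W$ is covered by $e^j$ balls of radius $CW/\sqrt j$. Add back $V_j$ and, if $q\le1$, the span of the $s$ removed functions. In both cases $T$ lies near a union of at most $e^{3j}$ affine subspaces of dimension at most $3(j-1)$, at distance at most

$$C\Theta\varepsilon\,w(j)\Big(\frac nj\Big)^a\Big(\frac{\Lambda(j)}{\Lambda(n)}\Big)^\nu\le t_j:=C\Theta\varepsilon\max\Big\{\Big(\frac nj\Big)^\gamma,\Big(\frac nj\Big)^{a+1}\Big\}.$$

Here we used $\Lambda(j)/\Lambda(n)\le\max\{(j/n)^{b-1},n/j\}$, $\nu\le\frac12$ and $a-\frac{b-1}2-\frac14\ge\gamma$. Apply Lemma 2 and take the least dyadic $j\ge n$ with $2t_j\le t$. This proves (2.4). □

### 2.4. Estimating hypothesis error

The stepping stone in [1–3] is the ridge estimator, whose coefficients are proportional to noisy residuals. We use its familiar noise-free counterpart

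$$f_{\mathbf x,\lambda}=\arg\min_{f\in\mathcal H_K}\{\|f-f_\rho\|_{\mathbf x}^2+\lambda\|f\|_K^2\}.$$

An approximant with small coefficients plays a similar part in [10], for $\beta=2$ and the $l^1$ norm.

For $q<1$ the stepping stone must also be made sparse. The next lemma is a deterministic variant of Bansal's combination of iterated and randomized rounding [19].

**Lemma 4.** *Let $w_1,\dots,w_m$ be vectors in a Euclidean space, and let $v_i$ be their components orthogonal to a subspace of dimension at most $J$, where $J\ge1$ is an integer. Suppose $\sum_i\|v_i\|^2\le S$ with $S>0$. For every $\alpha\in\mathbb R^m$ there is $\tilde\alpha$ with at most $3J+4$ nonzero entries such that*

$$\|\tilde\alpha\|_1=\|\alpha\|_1,\qquad\Big\|\sum_i(\tilde\alpha_i-\alpha_i)w_i\Big\|^2\le\frac{4S}J\|\alpha\|_2^2.$$

**Proof.** Discard the indices with $\alpha_i=0$. Put

$$\chi_i=(\|v_i\|^2+S/m)^{1/2},\qquad t_i=\min\{1,J\chi_i^2/(2S)\},\qquad g_i=\alpha_i/t_i.$$

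Then $\sum_it_i\le J$. Consider the vectors $s$ with entries in $[0,1]$ such that

$$\sum_i(s_i-t_i)=0,\qquad\sum_i(s_i-t_i)|g_i|=0,\qquad\sum_i(s_i-t_i)g_i(w_i-v_i)=0.$$

These are at most $J+2$ linear equations. On this polytope let $s$ minimize

$$\Psi(s)=\Big\|\sum_i(s_i-t_i)g_iv_i\Big\|^2+2\sum_is_i(1-s_i)g_i^2\chi_i^2.$$

Let $F=\{i:0<s_i<1\}$. For every direction $x$ supported on $F$ that preserves the equations, minimality gives $\|\sum_ix_ig_iv_i\|^2\ge2\sum_ix_i^2g_i^2\chi_i^2$. So the Gram matrix of $(v_i/\chi_i)_{i\in F}$ has at least $|F|-J-2$ eigenvalues that are at least 2. Its trace is at most $|F|$, whence $|F|\le2J+4$. Also, at most $J$ entries of $s$ equal 1.

Set $\tilde\alpha_i=s_ig_i$. The second equation preserves the $l^1$ norm. By the third, the squared error is at most

$$\Psi(s)\le\Psi(t)\le2\sum_{t_i<1}\alpha_i^2\chi_i^2/t_i\le4S\|\alpha\|_2^2/J.\qquad□$$

**Proposition 4.** *With confidence $1-4\delta$, $\ \mathcal H\le C_\delta\varepsilon^2$.*

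**Proof.** Put $\psi=f_\rho-f_{\mathbf x,\lambda}$ and $\varphi=f_\rho-f_\lambda$. The normal equations are

$$\lambda f_{\mathbf x,\lambda}=\frac1m\sum_i\psi(x_i)K_{x_i},\qquad\lambda f_\lambda=L_K\varphi. \tag{2.11}$$

*Step 1: residuals.* We show that, with confidence $1-2\delta$ and some $Q=Q_\delta\ge1$,

$$\|\psi\|_{\mathbf x}^2\le Q\varepsilon^2,\qquad\max_i\psi(x_i)^2\le Q\varepsilon^2/\lambda. \tag{2.12}$$

If $\beta\le1$, then $\|\varphi\|_\rho^2+\lambda\|f_\lambda\|_K^2\le c_\beta\varepsilon^2$ and $\varepsilon^2/\lambda\ge1$. If $\beta>1$, we may take $f_\rho\in\mathcal H_K$, and the spectral theorem gives $\|\varphi\|_\rho^2+\lambda\|\varphi\|_K^2\le c_\beta\varepsilon^2$. In both cases $\|\varphi\|_\infty^2\le C\varepsilon^2/\lambda$.

With confidence $1-\delta$, Markov's inequality gives $\|\varphi\|_{\mathbf x}^2\le C\varepsilon^2/\delta$. When $m\lambda\ge1$, Bernstein's inequality improves this to $C\varepsilon^2\log(2/\delta)$.

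For $\beta\le1$, (2.12) now follows from

$$\|\psi\|_{\mathbf x}^2+\lambda\|f_{\mathbf x,\lambda}\|_K^2\le\|\varphi\|_{\mathbf x}^2+\lambda\|f_\lambda\|_K^2,\qquad|\psi|\le M+\kappa\|f_{\mathbf x,\lambda}\|_K.$$

For $\beta>1$, let $\Xi=L_K\varphi-\frac1m\sum_i\varphi(x_i)K_{x_i}$. By (2.11),

$$\|\psi\|_{\mathbf x}^2+\lambda\|\psi\|_K^2=\lambda\langle f_\rho,\psi\rangle_K=\langle\varphi,\psi\rangle_{\mathbf x}+\lambda\langle\varphi,\psi\rangle_K+\langle\Xi,\psi\rangle_K.$$

By Cauchy–Schwarz, the left side is at most $2(\|\varphi\|_{\mathbf x}^2+\lambda\|\varphi\|_K^2+\|\Xi\|_K^2/\lambda)$. Bernstein's inequality in Hilbert space [20, Lemma 2] gives, with confidence $1-\delta$,

$$\|\Xi\|_K\le\frac{2\kappa\|\varphi\|_\infty\log(2/\delta)}m+\kappa\|\varphi\|_\rho\sqrt{\frac{2\log(2/\delta)}m}.$$

Here $m\lambda\ge1$ by (2.2), so $\|\Xi\|_K^2/\lambda\le C\varepsilon^2\log^2(2/\delta)$. This proves (2.12).

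*Step 2: coefficients.* We have $f_{\mathbf x,\lambda}=f_\alpha$ with $\alpha_i=\psi(x_i)/(m\lambda)$. The two bounds in (2.12) give $\max_i\psi(x_i)^2\le Q\varepsilon^2\Gamma$. For $q\ge1$ it follows that

$$\Omega(\alpha)\le m^{1-q}\lambda^{-q}(Q\varepsilon^2)^{q/2}\,\Gamma^{(q/2-1)_+}.$$

By (2.3), $\eta\Omega(\alpha)\le Q^{q/2}\varepsilon^2$. In this case we take $\tilde\alpha=\alpha$.

For $q<1$, use the eigenvalues $\hat\mu_j$ of the points $\mathbf x$, and let $J$ be the least positive integer with $J\ge\sum_j\min\{1,\hat\mu_j/\lambda\}$. Split this sum at $j=\lceil k\rceil$. Under Assumption 2, Lemma 3 gives $J\le Ck$. Under Assumption 3, (2.9) gives $J\le Ck/\delta$ with confidence $1-\delta$.

Apply Lemma 4 to $w_i=K_{x_i}$ in the norm $\|\cdot\|_{\mathbf x}$, with the span of the eigenvectors for which $\hat\mu_j>\lambda$. By (2.7) we may take $S=m\lambda^2J$. Since $\|\alpha\|_2^2\le Q\varepsilon^2/(m\lambda^2)$, we get $\|f_{\tilde\alpha}-f_\alpha\|_{\mathbf x}^2\le4Q\varepsilon^2$. By Hölder's inequality and (2.3),

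$$\eta\Omega(\tilde\alpha)\le\eta(3J+4)^{1-q}\big(\sqrt Q\,\varepsilon/\lambda\big)^q\le C(J/k)^{1-q}Q^{q/2}\varepsilon^2.$$

*Step 3: noise.* The vector $\tilde\alpha$ depends only on $\mathbf x$. Condition on $\mathbf x$ and apply Hoeffding's inequality to the cross term. With confidence $1-\delta$,

$$\mathcal E_{\mathbf z}(f_{\tilde\alpha})-\mathcal E_{\mathbf z}(f_\rho)\le2\|f_{\tilde\alpha}-f_\rho\|_{\mathbf x}^2+C\log(2/\delta)/m.$$

Adding $\eta\Omega(\tilde\alpha)$ completes the proof. □

## 3. Deriving learning rates

Propositions 1, 3 and 4, with the constants in their proofs, give the total error bound.

**Proposition 5.** *For $\eta=\eta_m$, with confidence $1-\delta$,*

$$\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2+\eta\Omega(\alpha_{\mathbf z})\le C_\delta\varepsilon^2.$$

*Here $C_\delta$ is polynomial in $1/\delta$. Under Assumption 2 with $2\beta+p\ge2$, it is polynomial in $\log(2/\delta)$. If moreover $\beta\le1$ and $q\le2$, then $C_\delta=C\log(2/\delta)$.*

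Equation (2.1) also describes an obstruction. We construct a distribution with a noise part, which is overfitted when $\eta$ is small, and a signal part, which is underfitted otherwise.

**Proposition 6.** *Define $\varepsilon$ and $\eta_m$ as in Section 2.1, except that under Assumption 3 we set $\tau=1$ for every $q$. Then (L) holds with $r_m=\varepsilon^2$. Under Assumption 2 the kernel can be chosen to depend only on $p$.*

**Proof.** We take $M=1$ and the linear kernel $K(x,x')=\langle x,x'\rangle$ on a compact subset of $l^2$, with standard basis $\mathbf e_j$. Write $\Lambda=\Lambda(n)$ if $q\le2$. If $q>2$, then $\nu=0$, and we put $\Lambda=1$.

*Step 1: the distribution.* Let $\lambda_1=c_1\lambda$, $h=\lambda_1^{\beta/2}$ and $k_1=\lceil k\rceil$. The constant $c_1\le2^{-b}$ is chosen last. The signal part is as follows.

- If $q\le2$, each point $\sqrt{k_1\lambda_1}\,\mathbf e_j$, $j\le k_1$, has mass $1/(2k_1)$ and label $h$.
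- If $q>2$, put $P=40/\Gamma$. The point $x_A=\sqrt{\lambda_1/P}\,\mathbf e_1$ has mass $P$ and label 0. The point $x_B=\sqrt{\lambda_1}(\mathbf e_1+\mathbf e_2)$ has mass $1/4$ and label $h$.

For the noise part, let $d=1$ if $\tau=1$, and $d=\lceil c_2\log m\rceil$ otherwise. Put $s=\lceil c_2n/d\rceil$ and $v=(4n)^{1-b}\Lambda\le1$. Split the $sd$ coordinates after the first $k_1$ into $s$ blocks of length $d$. In each block, spread mass $1/(2\Lambda s)$ uniformly over the cube

$$\big\{\sqrt{v/d}\,\sigma:\ \sigma\in\{-1,1\}^d\big\},$$

with independent uniform labels $\pm1$. The remaining mass goes to the origin, with label 0.

The expected number of observations in one cube is

$$\bar m=\frac m{2\Lambda s}\asymp\frac d{\varepsilon^2\Lambda}.$$

For any absolute constant $C_0$, a small $c_2\le1$ ensures $\bar m\ge C_04^d$. When $\tau=1$, this follows from $\Lambda\le m/n$. Otherwise it follows from $\Lambda=1$ and (2.2).

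*Step 2: the assumptions.* The signal part contributes at most $k_1$ nonzero eigenvalues of $L_K$, all in $[\lambda_1/6,2\lambda_1]$. The noise part contributes $sd\le2n$ eigenvalues, each equal to $v/(2\Lambda sd)\le Cn^{-b}$. So Assumption 3 holds.

The function $f_\rho$ lies in the span of the signal eigenfunctions, and $\|f_\rho\|_\rho\le h$. Hence $\|L_K^{-\beta/2}f_\rho\|_\rho^2\le36$, which gives Assumption 1.

All points use only the first $\lfloor4n\rfloor$ coordinates. Under Assumption 3 we take $X$ to be the unit ball in those coordinates. Under Assumption 2 we have $\Lambda=1$, and all points lie in the fixed compact set

$$X=\Big\{x\in l^2:\ \sum_{i\ge j}\langle x,\mathbf e_i\rangle^2\le j^{1-b}\ \text{ for all }j\ge1\Big\}. \tag{3.1}$$

For any points of this set, $\sum_{l\ge j}\hat\mu_l\le j^{1-b}$, so $\hat\mu_j\le Cj^{-b}$. Thus $B_1$ is within empirical distance $Cj^{-b/2}$ of a subspace of dimension at most $j-1$. Lemma 2 gives (1.2).

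Groups of points in orthogonal subspaces do not interact in (1.1). Every minimizer therefore minimizes the contribution of each group separately.

*Step 3: small $\eta$.* For one cube, let $Z=\sum_iy_i\sigma_i\in\mathbb R^d$, summed over its observations. Call the cube *good* if every vertex is observed between $2^{-d}\bar m/2$ and $2^{1-d}\bar m$ times, and

$$\|Z\|_1\ge c_3d\sqrt{\bar m},\qquad\|Z\|_2^2\le100\,d\bar m.$$

By Chebyshev's inequality, the condition on the counts fails with probability at most $4^{d+1}/\bar m$. Given inputs with such counts, each coordinate of $Z$ is a sum of at least $\bar m/2$ independent signs. So $|Z_l|\le2c_3\sqrt{\bar m}$ has probability $O(c_3+\bar m^{-1/2})$. By Markov's inequality, the probability that this occurs for half of the coordinates has the same order. Finally, $\mathbb E\|Z\|_2^2=d\bar m$.

Suitable absolute constants $c_3,C_0$ therefore make each cube good with probability at least $0.9$. With probability at least $0.8$, half of the cubes or more are good.

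On a good cube let $\sigma^*$ be a vertex with $\langle\sigma^*,Z\rangle=\|Z\|_1$, and let $t=c_3/(2\sqrt{\bar m})$. Compared with zero, the function $\sigma\mapsto t\langle\sigma^*,\sigma\rangle$ changes $\mathcal E_{\mathbf z}$ by at most

$$\frac{2t^2\bar md-2t\|Z\|_1}m\le-\frac{c_3^2d}{2m}.$$

This function is obtained by placing total coefficient $td/v$ at $\sigma^*$. For $q\le1$ use one observation of that vertex. For $q>1$, where $d=1$, divide the coefficient equally among its observations. The penalty $\Omega^*$ of this choice satisfies

$$\Omega^*\le C\Big(\frac d{v\sqrt{\bar m}}\Big)^q\bar m^{-(q-1)_+}\le C\big(\varepsilon n^{b-1}\sqrt{d/\Lambda}\big)^q(\varepsilon^2\Lambda)^{(q-1)_+}.$$

Since $d\asymp\tau$, the second expression in (2.3) gives $\eta_m\Omega^*\le Cd/m$. So there is $c_4>0$, independent of $c_1$, such that for every $\eta\le c_4\eta_m$ this choice lowers the objective by at least $c_3^2d/(4m)$.

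A minimizer has the form $\sigma\mapsto\langle w,\sigma\rangle$ on the cube and does at least as well. Hence $2\langle w,Z\rangle\ge c_3^2d/4$, and so $\|w\|_2^2\ge cd/\bar m$. By the Paley–Zygmund inequality, $\langle w,\sigma\rangle^2\ge\|w\|_2^2/2$ on at least $1/12$ of the vertices.

The cube has mass $\bar m/m$, and $d\le\bar m$. Even after projection it therefore contributes at least $cd/m$ to the error. Summing over the good cubes gives $csd/m\ge c\varepsilon^2$.

*Step 4: large $\eta$.* Let $\eta\ge c_4\eta_m$. If a point $x$ is observed $m_x\ge1$ times and its coefficients sum to $S_x$, their penalty is at least $|S_x|^qm_x^{-(q-1)_+}$.

Suppose $q\le2$. At least half of the signal points have $m_x\le2m/k_1$. If $m_x=0$, then $f_{\mathbf z}(x)=0$. At the other such points, comparison with zero coefficients and the first expression in (2.3) give

$$|f_{\mathbf z}(x)|^q\le(k_1\lambda_1)^q\,m_x^{(q-1)_+}\,\frac{m_xh^2}{m\eta}\le Cc_1^qh^2\varepsilon^{q-2}\le Cc_1^\beta h^q.$$

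The last step uses $h=c_1^{\beta/2}\varepsilon$ and $\beta\le2$, and $C$ is independent of $c_1$. For small $c_1$ we get $|f_{\mathbf z}(x)|\le h/2$. The error is then at least $h^2/16$.

Suppose $q>2$. With probability at least $0.9$, the number $m_A$ of observations of $x_A$ lies in $[mP/2,2mP]$. Write $f_A=f_{\mathbf z}(x_A)$ and $f_B=f_{\mathbf z}(x_B)$. The coefficients at $x_B$ cancel in

$$U:=2\sqrt Pf_A-f_B=\lambda_1S_{x_A}/\sqrt P.$$

Comparison with zero coefficients on this pair of points gives

$$|U|^q\le\lambda_1^qP^{-q/2}(2mP)^{q-1}h^2/\eta\le Cc_1^qh^2\varepsilon^{q-2}\le Cc_1^\beta h^q.$$

So $|U|\le h/4$ for small $c_1$.

Shrinking all coefficients on the pair by a common factor cannot lower the objective. With $m_B$ the number of observations of $x_B$, this gives

$$m_Af_A^2\le m_Bf_B(h-f_B).$$

If $f_B\ge h/2$, then $2\sqrt Pf_A\ge h/4$, so the left side is at least $mh^2/128$. This forces $f_B<h$ and $h-f_B\ge h/128$. In every case, therefore, $f_B\le127h/128$, and the error at $x_B$ is at least $ch^2$.

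Steps 3 and 4 hold together with probability at least $0.7$, and they cover every $\eta>0$. □

To state the main theorem, take $\zeta$ from (1.3) and define

$$\omega=\begin{cases}\dfrac q{2q+p(1-q)},&q\le1,\\[8pt]\Big|\dfrac1q-\dfrac12\Big|,&q\ge1,\end{cases}\qquad\theta_q=\begin{cases}\dfrac{2\beta}{2\beta+p\min\big\{1+\beta\omega,\ \frac1{1-(1-p/2)\omega}\big\}},&q\le2,\\[14pt]\max\Big\{\dfrac{2\beta}{2\beta+p(1+\omega)},\ \dfrac{\beta(2-p\omega)}{2\beta+p}\Big\},&q>2.\end{cases}$$

Note that $\theta_q<2\beta/(2\beta+p)$ for every $q\ne2$.

**Theorem 2.** *Let $0<\beta\le2$, $0<p<2$ and $0<q<\infty$.*

*(i) Under Assumptions 1 and 2, the exact rate of (1.1) is*

$$r_m=\begin{cases}\big((\log m)^\zeta/m\big)^{\frac{2\beta}{2\beta+p}},&0<q\le1,\\[2pt]m^{-\frac{2\beta}{2\beta+p}},&1<q\le2,\\[2pt]m^{-\theta_q},&q>2.\end{cases}$$

*(ii) Under Assumptions 1 and 3, the exact rate is $m^{-\theta_q}$ for every $q>1$. For $q\le1$, (L) holds with $m^{-\theta_q}$ and (U) holds with $(\log m/m)^{\theta_q}$.*

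*The upper bounds are attained with the parameter (2.3).*

**Proof.** By Propositions 5 and 6, it remains to solve (2.1). Substitute $n=mk^{-\beta b}$. The ratio of the left side to the right side is then a maximum of at most two strictly decreasing powers of $k$, one for each branch of $\Lambda$ or $\Gamma$. So the solution is unique, and it is the branch solution with the smaller $\varepsilon$. We use the implication

$$n=k^t\tau^{\zeta'}\quad\Longrightarrow\quad\varepsilon^2=(\tau^{\zeta'}/m)^{2\beta/(2\beta+pt)}.$$

For $q\le2$ under Assumption 2, (2.1) reads $n=k\tau^{(1/q-1/2)/a}$. The exponent of $\tau$ is $\zeta$ when $q\le1$, and $\tau=1$ otherwise.

For $q>2$, under either assumption, (2.1) reads $n=k\Gamma^{\omega/b}$. Its branches are $n=k^{1+\omega}$ and $n=km^{\omega/b}$. They give the two entries of $\theta_q$.

For $q\le2$ under Assumption 3, we have $\nu/a=\omega/b$. The branch $\Lambda=m/n=k^{\beta b}$ gives $t=1+\beta\omega$. The branch $\Lambda=n^{b-1}$ gives $t=1/(1-(1-p/2)\omega)$. In both,

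$$0\le\zeta'\le\frac{1/q-1/2}{a-(b-1)/2}<1.$$

Taking $\tau=1$ or $\tau=\log m$ gives (ii). □

Two further conclusions concern the exponents that are used to obtain sparse solutions.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $q<1$ and $\eta=\eta_m$, then with confidence $1-\delta$ the number of nonzero coefficients of $f_{\mathbf z}$ is at most $C_\delta r_m^{-p/(2\beta)}\le C_\delta m^{p/(2\beta+p)}$.*

*(ii) If $q=1$ and the bound in (1.2) also holds for covering numbers in $\|\cdot\|_\infty$, then (U) holds with $m^{-2\beta/(2\beta+p)}$.*

**Proof.** (i) Let $s\ge1$ be the number of nonzero coefficients, and write $\Omega=\Omega(\alpha_{\mathbf z})$. Let $I$ index the $\lceil s/2\rceil$ nonzero coefficients of smallest modulus. Then $|\alpha_{\mathbf z,i}|^q\le2\Omega/s$ on $I$. For each Euclidean unit vector $\xi\in\mathbb R^I$, second-order optimality gives

$$2\Big\|\sum_{i\in I}\xi_iK_{x_i}\Big\|_{\mathbf x}^2\ge\eta q(1-q)(2\Omega/s)^{1-2/q}.$$

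Apply Lemma 3 to $\mathbf x$ with $j=\lceil s/8\rceil$. The vectors $\xi$ with $\sum_i\xi_iK_{x_i}\perp V_j$ form a subspace of dimension at least $|I|/2$. On it the left side equals $2\|\sum_i\xi_iv_i\|_{\mathbf x}^2$, a quadratic form of trace at most $C|I|j^{1-2b}$. So some unit vector makes the left side at most $Cs^{1-2b}$. Proposition 5 and (2.3) now give

$$s^{2a}\le C\eta^{-2/q}(\eta\Omega)^{2/q-1}\le C_\delta k^{2a}.$$

Finally, $k=r_m^{-p/(2\beta)}$.

(ii) Define the parameters with $\tau=1$. Only Proposition 2 needs a new proof. Let $\mathcal K$ be the absolutely convex hull of the $K_{u_i}$, and let $D$ be the unit ball of their span in $\mathcal H_K$. Then $T=\varepsilon n^b\mathcal K$, and the polar of $\mathcal K$ in this span is $\mathcal K^\circ=\{f:\max_i|f(u_i)|\le1\}$.

Let $N(A,B)$ be the number of translates of $B$ needed to cover $A$. The duality theorem of Artstein, Milman and Szarek [21] states that

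$$\log N(\mathcal K,tD)\le C\log N(D,ct\mathcal K^\circ)$$

with absolute constants, for any symmetric convex body $\mathcal K$ and Euclidean unit ball $D$. By hypothesis the right side is at most $Ct^{-p}$.

So $\mathcal K$ is covered by $e^{Cj}$ translates of $j^{-b/2}B_1$. By (1.2), each translate is covered by $e^{Cj}$ empirical balls of radius $j^{-b}$. Thus $\log\mathcal N_{\mathbf u}(T,\varepsilon(n/j)^b)\le Cj$ for every $j$, which implies (2.4). □

**Proof of Theorem 1.** We have $\mathcal D(\lambda)\le R^2\lambda$, so Assumption 1 holds with $\beta=1$. For this $\beta$, the examples of Proposition 6 have $\|f_\rho\|_K\le6$. For $q>2$ the first entry in $\theta_q$ is the larger one. Theorem 2(i) then gives (1.3). □

## 4. Comparison and discussion

**The benchmark.** The minimax rate under either set of assumptions is the classical $m^{-2\beta/(2\beta+p)}$; see [11,12]. To see the lower bound here, take an integer $k\asymp m^{1/(1+\beta b)}$ and give equal mass to the points $k^{(1-b)/2}\mathbf e_j$, $j\le k$, of (3.1). Use labels $\pm1$ with means $\pm k^{-\beta b/2}/2$. Changing one sign changes the law of the sample by a bounded Kullback–Leibler divergence, so Assouad's lemma [23] applies. Thus (1.1) is minimax optimal exactly for $1<q\le2$ under Assumption 2, and exactly for $q=2$ under Assumption 3.

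**The range $1\le q\le2$.** Under Assumptions 1 and 2 with $\beta\le1$, balancing Proposition 5 and Lemma 3 of [1] gives the exponent

$$\min\Big\{\beta,\ \frac{2\beta}{2\beta+2p+p\beta(1+2/q)}\Big\}.$$

Theorem 2 replaces it by $2\beta/(2\beta+p)$, for the same algorithm and hypotheses. For $\beta=p=q=1$ the exponent rises from $2/7$ to $2/3$. When $2\beta+p<2$, our dependence on $\delta$ is polynomial, whereas that of [1] is logarithmic. For $q=2$, where the estimator is linear, optimal rates under source conditions were obtained by Guo and Shi [9].

**The $l^1$ penalty.** Upper bounds were given in [6–8]. Some of them allow kernels that are not positive semi-definite, which we do not treat. Under Assumption 3 with $\beta=2$, Wang, Guo and Lin [10] obtained the exponent $2/(2+p)$ for an $l^1$-constrained boosting method without projection. For (1.1) under these assumptions, Theorem 2 gives the larger exponent $(2+p)/(2+2p)$ and shows that it is sharp.

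Sobolev kernels on a cube satisfy the hypothesis of Theorem 3(ii), with $p$ equal to the dimension divided by the smoothness [22]. For them the $l^1$ scheme attains $m^{-2\beta/(2\beta+p)}$ with no condition on $\rho_X$. By Theorem 2(i), empirical covering numbers alone cannot give this conclusion.

**Sparsity.** For $q<1$, Shi, Huang, Feng and Suykens [8] described a trade-off between sparsity and convergence rate. For global minimizers, Theorems 2(i) and 3(i) show that one parameter gives both the exact rate and the smallest possible order of support size. Indeed, in the $k$-point example above, with $k$ arbitrary, any expansion using fewer than $k/2$ sample points has error at least $ck^{-2\beta/p}$. We make no claim about computing a global minimizer.

**Dependence on $q$.** Almost optimal rates for every $q$ are known for a specially constructed kernel [5] and for tuned Gaussian kernels [4]. Likewise, the exponent does not affect the optimal rates for the penalty $\|f\|_K^q$ in [12]. Theorem 2 shows that this independence fails for coefficient penalties with general kernels. Proposition 6 identifies three causes:

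- For $q\le1$, the algorithm can pick from polynomially many centers one that is aligned with the noise. This costs a logarithm.
- For $q<2$, fitting noise in a region of small mass is too cheap. Assumption 2 prevents this, because it constrains every distribution on $X$. Assumption 3 does not.
- For $q>2$, the large coefficients needed in a region of small mass are too expensive.

Our lower bounds are worst-case statements, and a particular kernel or distribution may allow faster learning. The one gap left in Theorem 2 is the power of $\log m$ for $q\le1$ under Assumption 3.
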